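# Transportation Problems with One Logarithm in the Leading Term: A Randomized Interior Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Hitchcock transportation problem with $m$ supply points and $n\ge m$ demand points, whose data are positive integers not exceeding $M$. We give a Las Vegas interior point algorithm that finds exact primal and dual optimal solutions in expected time $O(mn\log nM+n(\log nM)^{\kappa})$, where $\kappa$ is an absolute constant. Time is measured on a random access machine with words of $\Theta(\log nM)$ bits. Whenever $m\ge(\log nM)^\kappa$, the bound is $O(mn\log nM)$. In the best earlier bounds for $m=n$, the number of routes is multiplied by an unspecified power of the logarithm. Our algorithm calls a known minimum cost flow algorithm, but only on a small part of the cost matrix.

## 1. Introduction

Let $I$ be a set of $m$ supply points and $J$ a set of $n$ demand points. The elements of $E=I\times J$ are called *cells*. The Hitchcock transportation problem is

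$$
(P)\qquad \min\sum_{(i,j)\in E}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_{j\in J}x_{ij}=a_i\ \ (i\in I),\quad \sum_{i\in I}x_{ij}=b_j\ \ (j\in J),\quad x\ge0 .
$$

Throughout, $m\le n$, $n\geq2$, $\sum a_i=\sum b_j$, and all $a_i,b_j,c_{ij}$ belong to $\{1,\dots,M\}$. We put $L=\lceil\log_2 nM\rceil$. An arithmetic operation on words of $\Theta(L)$ bits takes unit time.

Mizuno and Masuzawa [10] solved $(P)$ by two interior point algorithms, in $O(m^3n^2L+n^3)$ and $O(n^4L)$ operations. For the assignment problem, Gabow and Tarjan [8] obtained $O(n^{2.5}L)$. Later work lowered the exponent of $n$ at the price of further factors:

- van den Brand et al. [3] need $(mn+n^{1.5})L^{O(1)}$ time;
- Chen et al. [4] need $(mn)^{1+o(1)}L^{O(1)}$ time;
- Wice [15] recently obtained expected time $mnL^{O(1)}$.

For very unbalanced problems, Tokuyama and Nakano [12] reach expected time $O(mn)$, provided that $n\ge m^{4+\varepsilon}$ and $M\le n^{O(1)}$.

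We prove that $(P)$ can be solved in expected time

$$
O(mnL+nL^{\kappa}). \tag{1}
$$

For $m=n\ge L^\kappa$, this replaces the bound $O(n^4L)$ of [10] by $O(n^2L)$. To our knowledge, no bound with a single logarithm was known in this case, even for the assignment problem. When the costs have $\Omega(L)$ bits, the first term of (1) is a constant number of word operations per input bit. If $M\le n^{O(1)}$, then (1), together with [12] for $m<L^\kappa$, gives expected time $O(mn\log n)$ for every $m\le n$. The algorithm is not strongly polynomial, and we do not claim the bound $O(mn)$.

Our subroutine is the following result [15, Theorem 2.1]. Suppose that a minimum cost flow problem has $\nu$ nodes and arcs in total, and integral data of magnitude at most $W$. Then an integral optimal flow and integral optimal potentials can be found in expected time $O(\nu\log^{O(1)}(\nu+W))$. We write $Q\nu$ for the expected time of the subroutine on our instances. These have size $2^{O(L)}$ and $O(L)$-bit data, so $Q=L^{O(1)}$.

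The algorithm follows a central path in the dual space. Its barrier function makes a random $k\times k$ submatrix of the slacks stay almost constant while the path parameter changes by a factor of $1+k^{-4/5}$. Such a submatrix allows us to ignore all but about a fraction $1/k$ of the cells. We apply this for geometrically increasing $k$. The resulting costs, roughly $k^{4/5}\cdot mnL/k$, form a convergent series.

Several ingredients are known. The barrier on one submatrix is the hybrid volumetric barrier of Vaidya and Atkinson [13, 14], and the path is started as in [11]. Exploiting the rarity of large changes on several time scales is an idea of [7], used for flows in [3]. Our labels are Cohen's least-element lists [6], analysed by ball growing [1] and by an exchange argument in the manner of Clarkson [5]. Piecewise linear models of separable convex functions are used in [9]. Our contribution is to average the barrier over random submatrices and to build on it a screening procedure whose overhead is constant.

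Section 2 outlines the algorithm. Sections 3, 4 and 5 describe the barrier, the screens and the steps. Section 6 bounds the computational complexity, and Section 7 concludes.

## 2. The outline of the algorithm

For $z\in\mathbb R^{I\cup J}$, define the slacks $s_{ij}(z)=c_{ij}-z_i+z_j$. We write the dual problem as

$$
(D)\qquad \min\ g(z)=\sum_{j\in J}b_jz_j-\sum_{i\in I}a_iz_i\quad\text{subject to}\quad s(z)\ge0 .
$$

Its optimal value $g^*$ is the negative of that of $(P)$. Fix a supply point $1$, and let $z^{\rm opt}$ be an integral optimal solution with $z^{\rm opt}_1=0$. Every node meets a cell of slack zero at $z^{\rm opt}$. Hence two supply potentials differ by at most $M$, and $\|z^{\rm opt}\|_\infty\le2M$. We work in

$$
K=\{z:\ s(z)\ge0,\ z_1=0,\ \|z\|_\infty\le3M\}.
$$

This set contains $0$, and all slacks on it are at most $7M$.

Let $\ell_0\ge4$ be a sufficiently large absolute constant. Let $h\ge\ell_0$ be the least integer with $2^{h/4}\ge L^3Q$. For each *level* $\ell=\ell_0,\dots,h$, put

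$$
k_\ell=32^\ell,\qquad T_\ell=16^{h-\ell},\qquad R_\ell=10\ell+5,\qquad\text{and let}\quad\delta=16^{-h}.
$$

We have $k_h=(LQ)^{O(1)}$. If $m<k_h^2$, we give $(P)$ directly to the subroutine, which takes expected time $n(LQ)^{O(1)}$. From now on we assume $m\ge k_h^2$. Under this assumption, the constants hidden in Lemmas 1–7 do not depend on $\ell_0$ or $Q$.

A *$k$-block* consists of $k$ supply points and $k$ demand points. We regard it as a complete bipartite graph whose edges are $k^2$ cells. A random block is always chosen uniformly.

The algorithm minimizes a sequence of convex functions $F_0,\dots,F_N$ over $K$. One execution of Steps 2–4 is a *round*.

**Step 1:** Draw the sample that defines the barrier. Set $z\leftarrow0$ and $r\leftarrow0$.

**Step 2:** Renew the screen of each level $\ell$ for which the number of completed rounds is a multiple of $T_\ell$.

**Step 3:** Starting from $z$, make $O(L^2)$ descent moves for $F_{r+1}$.

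**Step 4:** If the last point passes the acceptance test, replace $z$ by it and increase $r$ by one. If $r=N$, go to Step 5. Otherwise return to Step 2, but give up after $2N$ rounds.

**Step 5:** Compute feasible solutions of $(P)$ and $(D)$ from $z$, and output them if their duality gap is zero.

## 3. The barrier function

For a $k$-block $\beta$, let

$$
V_\beta(z)=\frac12\ln\sum_{T}\prod_{e\in T}s_e(z)^{-2}-\frac1k\sum_{e\in\beta}\ln s_e(z),
$$

where $T$ runs over the spanning trees of $\beta$. Give each cell the conductance $s_e^{-2}$, and let $\sigma_e$ be its conductance times its effective resistance in $\beta$. This is also the probability that $e$ lies in a tree drawn in proportion to the products above. Thus

$$
-s_e\,\partial V_\beta/\partial s_e=\sigma_e+1/k,\qquad \sum_{e\in\beta}(\sigma_e+1/k)\le3k .
$$

In Step 1 we draw, for each level $\ell$, a family $\mathcal S_\ell$ of $q$ independent random $k_\ell$-blocks. Here $q=\Theta(nL\delta^{-4})$, with a sufficiently large constant. We also fix a spanning tree $T_0$ of $E$. The barrier is

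$$
\Psi(z)=\sum_{\ell=\ell_0}^h\frac1{\ell^2k_\ell q}\sum_{\beta\in\mathcal S_\ell}V_\beta(z)-\frac1{2n}\sum_{e\in T_0}\ln s_e(z).
$$

Let $S$ be the set of cells occurring in $\Psi$, and put $w_e(z)=-s_e\,\partial\Psi/\partial s_e$ for $e\in S$. Then

$$
|S|\le n(LQ)^{O(1)},\qquad w_e\ge2^{-O(L)},\qquad \sum_{e\in S}w_e\le2 .
$$

**Lemma 1** *Let $z,z'$ have positive slacks on $S$. Put $\rho_e=s_e(z')/s_e(z)-1$ and $u(\rho)=((1+\rho)^{-2}-1)/2$. Then*

$$
-\sum_{e\in S}w_e(z)\ln(1+\rho_e)\ \le\ \Psi(z')-\Psi(z)\ \le\ \sum_{e\in S}w_e(z)\,u(\rho_e). \tag{2}
$$

*Moreover, each sampled $k$-block $\beta$ satisfies, with $\sigma_e$ taken at $z$,*

$$
\sum_{e\in\beta}(\sigma_e+1/k)\rho_e^2\ \ge\ k^{-1/2}\max_{e\in\beta}\rho_e^2. \tag{3}
$$

**Proof:** Consider the first term of $V_\beta$. The left inequality in (2) is Jensen's inequality for the random tree. By the matrix-tree theorem, this term is half the log determinant of a reduced Laplacian. It is therefore concave in the conductances, which gives the right inequality. For the remaining terms, use $-\ln(1+\rho)\le u(\rho)$.

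Let $U$ be the left side of (3). The slack changes are potential differences, so the variational formula for effective resistance gives $\rho_e^2\le\sigma_e\sum_{f\in\beta}\rho_f^2\le\sigma_ekU$. Also $\sigma_e\rho_e^2\le U$. Hence $\rho_e^4\le kU^2$. □

By (2), $\Psi$ is convex. Let $g^0$ be the linear function with gradient $-\nabla\Psi(0)$. Choose a power of two $t_0=2^{-O(L)}$, with $t_0\le1$, such that $2t_0|g|\le\delta^2$ and $2t_0|g^0|\le\delta^2$ on $K$.

We use the multipliers $t=2^i(1+j\delta)$, where $i,j$ are integers and $0\le j<1/\delta$. The sequence $G_0,\dots,G_N$ lists first the functions $tg^0$, with $t$ decreasing from $1$ to $t_0$. It then lists the functions $tg$, with $t$ increasing from $t_0$ to $16$. Thus $N=O(L/\delta)$.

Put $F_r=G_r+\Psi$, and let the *center* $z^r$ minimize $F_r$ on $K$. It exists and is unique because of the logarithmic terms. We have $z^0=0$, and we set $z^r=z^N$ for $r>N$. The centers depend only on the data and the sample.

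Let $z\in K$, and let $\rho$ be the relative change of the slacks from $z^r$ to $z$. Optimality of $z^r$ gives

$$
G_r(z)-G_r(z^r)\ge\sum_{e\in S}w_e(z^r)\rho_e. \tag{4}
$$

With (2) and $\psi(\rho)=\rho-\ln(1+\rho)\ge0$, we obtain

$$
F_r(z)-F_r(z^r)\ge\sum_{e\in S}w_e(z^r)\psi(\rho_e). \tag{5}
$$

**Lemma 2** *There are powers of two $\theta,\eta\ge2^{-O(L)}$, with $\theta\le1$ and $\eta\le\min\{\delta^2,\theta/M\}$, that have the following properties.*

*(a) $s_e(z^r)\ge3\theta$ for all $e\in S$ and all $r$.*

*(b) If $1\le d\le1/(4\delta)$ and $r+d\le N$, then $F_{r+d}(z^r)-F_{r+d}(z^{r+d})\le8d^2\delta^2$.*

*(c) Call $z\in K$ accurate for $r$ if $F_r(z)\le F_r(z^r)+\eta$. For such a point, every slack differs from its value at $z^r$ by at most $\theta/100$. Each of $G_0,\dots,G_N$ differs from its value at $z^r$ by at most $\delta^2/3$.*

**Proof:** (a) Taking $z=0$ in (4) gives $w_ec_e/s_e(z^r)\le2+|G_r(z^r)|\le2^{O(L)}$.

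(b) Suppose first that both indices lie in the same part of the sequence. Then $G_{r+d}=(1+\alpha)G_r$ with $|\alpha|\le2d\delta\le1/2$. By (2) and (4), every $z\in K$ satisfies

$$
F_{r+d}(z)-F_{r+d}(z^r)\ge\sum_ew_e\bigl((1+\alpha)\rho_e-\ln(1+\rho_e)\bigr)\ge2\bigl(\ln(1+\alpha)-\alpha\bigr)\ge-2\alpha^2 .
$$

If the indices lie in different parts, both multipliers are at most $2t_0$. Both functions are then within $\delta^2$ of $\Psi$, and the difference in (b) is at most $4\delta^2$.

(c) By (5), $\psi(\rho_e)\le2n\eta$ on $T_0$. Summing along paths of $T_0$ gives $\|z-z^r\|_\infty\le2^{O(L)}\sqrt\eta$ for small $\eta$. The coefficients of all $G_r$ are at most $2^{O(L)}$, so a suitable $\eta$ exists. □

A block is *$\varepsilon$-steady* for $(z,z')$ if each of its cells satisfies

$$
s_e(z)\ge\theta,\qquad s_e(z')\ge\theta,\qquad |\ln(s_e(z')/s_e(z))|\le\varepsilon .
$$

The tolerances add along a chain of points.

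**Lemma 3** *With probability at least $9/10$, the sample has the following property. Let $\ell$ be a level, let $r\le N$, $\gamma\ge\delta$ and $0<\varepsilon\le1$, and let $z\in K$ satisfy $F_r(z)-F_r(z^r)\le\gamma^2$. Then the fraction of all $k_\ell$-blocks that are not $\varepsilon$-steady for $(z^r,z)$ is at most $65\ell^2k_\ell^{3/2}\gamma^2/\varepsilon^2$.*

**Proof:** Fix $\ell$ and a power of two $\varepsilon\in[\delta,1]$. Steadiness of all blocks for $(z,z')$ is determined by $4mn$ linear inequalities in at most $4n$ variables. Hence at most $2^{O(nL)}$ different families of unsteady blocks occur. We apply Hoeffding's inequality and a union bound over these families, $\ell$ and $\varepsilon$. With probability at least $9/10$, the true fraction of unsteady blocks always exceeds their fraction in $\mathcal S_\ell$ by at most $\delta^2$.

Now let $\beta\in\mathcal S_\ell$ be unsteady for $(z^r,z)$, and write $k=k_\ell$. By Lemma 2(a), the ratio condition fails in $\beta$, so $\max_\beta|\rho_e|\ge\varepsilon/2$. Move $z$ towards $z^r$ until this maximum equals $\varepsilon/2$. This does not increase any $\psi(\rho_e)$. Since $\psi(\rho)\ge\rho^2/4$ for $|\rho|\le1/2$, inequality (3) shows that $\beta$ contributes at least

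$$
\frac1{\ell^2kq}\cdot\frac{\varepsilon^2}{16\sqrt k}
$$

to the right side of (5). The unsteady fraction of $\mathcal S_\ell$ is therefore at most $16\ell^2k^{3/2}\gamma^2/\varepsilon^2$.

Rounding a general $\varepsilon$ down to a power of two costs a factor of four. For $\varepsilon<\delta$, the assertion is trivial. □

We call a sample with this property *good*, and we assume a good sample until the proof of Theorem 9. The property holds for all $z$ at once, including points computed from the sample.

**Lemma 4** *Fix $r_0$, a level $\ell$ and $0<\varepsilon\le1$. Except with probability $O(\ell^22^{-\ell/2}/\varepsilon^2)$, a random $k_\ell$-block is $\varepsilon$-steady for $(z^{r_0},z^r)$ for all $r_0\le r\le r_0+T_\ell$ simultaneously.*

**Proof:** For $j=0,\dots,\log_2T_\ell$, split $[r_0,r_0+T_\ell]$ into $2^j$ equal intervals. Require the block to be $(\varepsilon2^{-j/4}/8)$-steady for the two end centers of each interval.

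Any $r$ is reached from $r_0$ through at most one interval of each length, and $\sum_j2^{-j/4}\le8$. So these requirements suffice. As $T_\ell\delta=16^{-\ell}$, Lemmas 2(b) and 3 bound the probability that one of them fails by

$$
\sum_j2^j\cdot O\bigl(\ell^2k_\ell^{3/2}(16^{-\ell}2^{-j})^2\,2^{j/2}/\varepsilon^2\bigr)=O(\ell^22^{-\ell/2}/\varepsilon^2).\qquad\square
$$

## 4. The screens

Fix a level $\ell$, and write $k=k_\ell$ and $R=R_\ell$. Let $\bar z\in K$ be a reference point with slacks $\bar s$. Draw a random $k$-block $\beta$ and $R$ independent random orders of its nodes.

Consider a node $v\notin\beta$, a length $1\le t\le R$, one of the orders $\pi$, and a threshold $\tau$. We allow walks from $v$ of at most $t$ cells, each with $\bar s_e\le\tau$, whose nodes other than the first lie in $\beta$. The *label* of $v$ for $(t,\pi,\tau)$ is the $\pi$-first node of $\beta$ reached by such a walk, if there is one.

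A cell $(i,j)$ is *linked* by $\beta$ if $i,j\notin\beta$ and, for some $t$ and $\pi$, the nodes $i$ and $j$ have the same label for $(t,\pi,\bar s_{ij})$.

**Lemma 5** *(a) After $nk^{O(1)}$ preprocessing time, we can test whether a cell is linked in time $O(\ell^3)$.*

*(b) For a linked cell $(i,j)$, there are cells $e_1,\dots,e_d$, with $d$ odd, $3\le d\le2R$ and $\bar s_{e_t}\le\bar s_{ij}$ for all $t$. Here $e_1$ joins $i$ to $\beta$, $e_d$ joins $\beta$ to $j$, and the others lie in $\beta$. For every $z$,*

$$
s_{ij}(z)-\bar s_{ij}=\sum_{t=1}^d(-1)^{t+1}\bigl(s_{e_t}(z)-\bar s_{e_t}\bigr). \tag{6}
$$

*(c) The expected number of cells that are not linked is $O(\ell^4mn/k)$.*

**Proof:** (a) For all $v$, $t$ and $v'\in\beta$, dynamic programming gives the least threshold at which $v'$ is reached from $v$. Store the prefix minima of these thresholds in each order. A label is then found by binary search, and a test needs $2R^2$ labels.

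(b) Join the two walks at the common label. The potentials of the inner nodes cancel in the alternating sum.

(c) As $m\ge k^2$, at most a fraction $2/k$ of the cells meet $\beta$. To generate $\beta$ and a uniform cell disjoint from it, draw a $(k+1)$-block $\Gamma$ with $R$ random orders. Then delete from $\Gamma$ a random supply point $i$ and a random demand point $j$.

Define *$\Gamma$-labels* for all nodes of $\Gamma$ as above, but allow all walks in $\Gamma$, including the empty one. Fix $v,t,\pi$. As $\tau$ grows, nodes become reachable in an order independent of $\pi$. A node can be a label only if it precedes all earlier arrivals in $\pi$. So the $\Gamma$-label takes $O(R)$ values in expectation.

For each value, fix a simple path of at most $t$ cells from $v$ to it that is admissible at the first threshold where this value occurs. Let $P(v)$ be the set of nodes on all these paths, over all $t$ and $\pi$. Its expected size is $O(R^4)$, and it does not depend on the choice of $i$ and $j$. Consequently,

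$$
\Pr[\,j\in P(i)\ \text{or}\ i\in P(j)\,]=O(R^4/k).
$$

Next fix $\Gamma,i,j$ and $\tau=\bar s_{ij}$. Let $D_t$ be the set of nodes reachable from $i$ in $\Gamma$ by at most $t$ cells with $\bar s_e\le\tau$. Since $|\Gamma|=2k+2$, some odd $t\le2\log_2(2k+2)+1\le R$ satisfies $|D_{t+1}|\le2|D_{t-1}|$.

With probability at least $1/2$, the $\pi$-first node of $D_{t+1}$ lies in $D_{t-1}$. As $i$ and $j$ are adjacent at threshold $\tau$, this node is then the $\Gamma$-label of both for $(t,\pi,\tau)$. Thus they have a common $\Gamma$-label except with probability $2^{-R}\le1/k$.

Suppose they have one, and that $j\notin P(i)$ and $i\notin P(j)$. The common label then lies in $\beta$. The fixed path from $i$ to it avoids $j$, and the one from $j$ avoids $i$. It therefore remains the label of both nodes with respect to $\beta$, and $(i,j)$ is linked. □

The rounds are divided into *windows* of level $\ell$, each of $T_\ell$ consecutive rounds. The windows of different levels are nested. When a window of level $\ell$ begins, Step 2 takes the current point $z$ as its reference point, with slacks $\bar s^\ell$. It draws two independent random $k_\ell$-blocks with their orders: the *guard* $A_\ell$ and the *monitor* $B_\ell$.

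A cell $e$ is *exposed* at a point $z$ if, for every level $\ell$, either $e$ is not linked by $A_\ell$ or $s_e(z)<\bar s^\ell_e/2$. This definition does not involve the monitors. They serve only to list the exposed cells quickly, as follows.

Say that $e$ has *drifted* at level $\ell$ if

$$
|s_e(z)-\bar s^\ell_e|>\bar s^\ell_e/(4R_\ell)
$$

at some point $z$ from which a move has started in the current window, including the present move. The monitor is *broken* if one of its cells has drifted. A node outside $B_\ell$ is *marked* if a cell joining it to $B_\ell$ has drifted.

We maintain sets $E=C_{\ell_0-1}\supseteq C_{\ell_0}\supseteq\dots\supseteq C_h$. A cell of $C_{\ell-1}$ is withheld from $C_\ell$ exactly when all three of the following hold:

- it is linked by both $A_\ell$ and $B_\ell$;
- neither of its ends is marked at level $\ell$;
- $B_\ell$ is not broken.

By (6), a withheld cell has $s_e(z)\ge\bar s^\ell_e/2$, so it is not exposed. Hence $C_h$ contains all exposed cells.

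The set $C_\ell$ only grows during a window of level $\ell$. We test each cell of $C_{\ell-1}$ once in that window, either at its start or when the cell arrives. Withheld cells are stored in lists attached to their ends. Before each move we inspect the $O(nk_\ell)$ cells meeting $B_\ell$ and release the appropriate lists. Apart from these inspections and the preprocessing, a window thus takes time $O(\ell^3)$ for each cell that enters $C_{\ell-1}$ by its end.

Finally, we apply the definition of exposure to the cells of $C_h$ and sort the exposed ones by index. The input to the next move is then independent of the monitors.

## 5. The steps

### Descent moves

Let $K^\circ$ consist of the points of $K$ satisfying

$$
s_e\ge\theta\quad(e\in S),\qquad s_e\le2\bar s^\ell_e\quad(e\in A_\ell,\ \ell_0\le\ell\le h). \tag{7}
$$

The starting point of a round lies in $K^\circ$. Indeed, it satisfies the constraints of the old guards, and it is the reference point of the new ones.

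All iterates will be multiples of $2^{-p}$, where $p=O(L)$ is sufficiently large. Put

$$
\Lambda=\lceil\ln(7M/\theta)\rceil,\qquad \lambda=\frac1{16(\Lambda+R_h)},\qquad \eta'=\frac{\eta\theta}{14M},
$$

$$
\varphi(\rho)=\max\Bigl\{-\Lambda,\ \max_\alpha\bigl(-(1+\alpha)\rho-\alpha^2\bigr)\Bigr\},
$$

where $\alpha$ runs over $0,\pm2^{-1},\dots,\pm2^{-p}$. For $-1<\rho\le7M/\theta-1$, we claim that

$$
\varphi(\rho)\le-\ln(1+\rho),\qquad u(\lambda\rho)\le\lambda\varphi(\rho)+2^{-p}. \tag{8}
$$

The first inequality follows from $(1+\alpha)\rho-\ln(1+\rho)\ge-\alpha^2$ and the choice of $\Lambda$. For the second, use $u(x)\le-x+2x^2$ for $x\ge-1/8$ in four cases.

- If $|\rho|<2^{1-p}$, take $\alpha=0$.
- If $2^{1-p}\le|\rho|\le1$, take $\alpha$ of the opposite sign with $|\rho|/4\le|\alpha|\le|\rho|/2$. This gives $\varphi(\rho)\ge-\rho+3\rho^2/16$.
- If $1\le\rho\le2\Lambda$, take $\alpha=-1/2$. Then $\varphi(\rho)\ge-3\rho/4\ge u(\lambda\rho)/\lambda$.
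- If $\rho\ge2\Lambda$, then $u(\lambda\rho)\le u(2\lambda\Lambda)\le-\lambda\Lambda$.

A *move* from $z\in K^\circ$ finds a point $y$ minimizing

$$
f(y)=G_{r+1}(y)-G_{r+1}(z)+\sum_{e\in S}w_e(z)\,\varphi\bigl(s_e(y)/s_e(z)-1\bigr).
$$

The constraints are $y_1=0$, $\|y\|_\infty\le3M$, the inequalities (7), and $s_e(y)\ge0$ for each cell that is exposed at $z$ or meets a guard. The next iterate is $z+\lambda(y-z)$, with every coordinate rounded down to a multiple of $2^{-p}$.

This subproblem is the dual of a minimum cost flow problem. Each breakpoint of a term gives an arc whose capacity is the change of slope, and each constraint gives an arc of sufficiently large capacity. The constraints and breakpoints are dyadic numbers of $O(L)$ bits. We round the slopes to $O(L)$ bits, which changes $f$ by at most $2^{O(L)-p}$, and scale the data to integers.

The weights $w_e(z)$ are obtained by Gaussian elimination in each sampled block. Including the selection of the exposed cells, a move therefore takes expected time

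$$
O\bigl((Q+L+h^4)|C_h|\bigr)+n(LQ)^{O(1)}. \tag{9}
$$

**Lemma 6** *Let a round start from a point accurate for $r$. All its iterates $z$ lie in $K^\circ$ and satisfy $F_{r+1}(z)-F_{r+1}(z^{r+1})\le11\delta^2$. After $O(L^2)$ moves, $F_{r+1}(z)\le\min_{K^\circ}F_{r+1}+\eta'$.*

**Proof:** We first check feasibility. The constraints of the subproblem hold at both $z$ and $y$. Any other cell $e$ is linked by some $A_\ell$ with $s_e(z)\ge\bar s_e^\ell/2$.

Apply (6) at $y$. The cells in odd positions meet $A_\ell$, so their slacks are nonnegative. Those in even positions lie in $A_\ell$, so their slacks have at most doubled. Thus every term is at least $-\bar s^\ell_e$, and $s_e(y)\ge-2R_\ell\bar s_e^\ell$. It follows that

$$
s_e\bigl(z+\lambda(y-z)\bigr)\ge\bigl((1-\lambda)/2-2R_\ell\lambda\bigr)\bar s_e^\ell\ge0 .
$$

Rounding all coordinates down preserves every difference constraint whose right side is a multiple of $2^{-p}$. So the next iterate lies in $K^\circ$.

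Write $F=F_{r+1}$, and let $z^\circ$ minimize $F$ on $K^\circ$. This point is feasible for the subproblem. Up to rounding errors, (2) and (8) give

$$
F\bigl(z+\lambda(y-z)\bigr)-F(z)\le\lambda f(y)\le\lambda f(z^\circ)\le-\lambda\bigl(F(z)-F(z^\circ)\bigr).
$$

The function $F$ is $2^{O(L)}$-Lipschitz on $K^\circ$. For large enough $p=O(L)$, all errors in one move thus total at most $\lambda\eta'/2$.

By Lemma 2(b,c), the round starts with $F(z)-F(z^{r+1})\le10\delta^2$. The remaining assertions follow, since $1/\lambda=O(L)$. □

### The acceptance test

Step 4 accepts the last iterate if

$$
s_e(z)\le2\bar s_e^\ell-\theta/2\qquad\text{for all }e\in A_\ell\text{ and all }\ell .
$$

Let $r_\ell$ denote the value of $r$ at the start of the current window of level $\ell$.

**Lemma 7** *An accepted point is accurate for $r+1$. The last iterate is accepted if each $A_\ell$ is $(1/10)$-steady for $(z^{r_\ell},z^{r+1})$.*

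**Proof:** The starting point $0$ is accurate for $0$. By induction, Lemma 6 applies to the round, and each reference point is accurate for its index $r_\ell$.

Let $z$ be accepted, and put $\mu=\theta/(14M)$. Then $z+\mu(z^{r+1}-z)\in K^\circ$. Convexity and Lemma 6 give

$$
\mu\bigl(F_{r+1}(z)-F_{r+1}(z^{r+1})\bigr)\le\eta'=\mu\eta .
$$

Now suppose that the guards are steady. By Lemma 2(c), their cells satisfy $\bar s^\ell_e\ge0.99\theta$ and $s_e(z^{r+1})\le1.13\bar s^\ell_e$. Hence $z^{r+1}\in K^\circ$, and the last iterate is accurate for $r+1$. Its slacks on $A_\ell$ are at most $1.15\bar s_e^\ell$, so it passes the test. □

### The optimal solutions

In Step 5, the point $z$ is accurate for $N$. One scan of the cost matrix finds

$$
Y=S\cup\{e:\ s_e(z)<\theta\}.
$$

We solve $(P)$, restricted to the cells of $Y$, by the subroutine. We also draw a uniformly random multiple $\xi\in[0,1)$ of $2^{-p}$ and put $\hat z_v=\lfloor z_v+\xi\rfloor$.

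**Lemma 8** *We have $|Y|\le|S|+O(\delta^2mn)$, and $Y$ contains the support of an optimal solution of $(P)$. The point $\hat z$ is feasible for $(D)$, and it is optimal with probability at least $3/4$.*

**Proof:** A random cell of a random block is uniform in $E$. Lemma 3, with $\ell=\ell_0$, $\varepsilon=1$ and $\gamma=\delta$, therefore bounds $|Y|$.

Suppose that no feasible flow uses only cells of $Y$ that are tight at $z^{\rm opt}$. By the max-flow min-cut theorem, some set of supply points has more supply than the total demand of its neighbors along these cells. Raise $z^{\rm opt}$ by one on this set and its neighbors, and restore $z_1=0$ by a shift. We obtain $y$ with

$$
\|y\|_\infty\le3M,\qquad s_e(y)\ge0\quad(e\in Y),\qquad g(y)\le g^*-1\le g(z)-1 .
$$

Put $\mu=\theta/(7M)$. All slacks at $y$ are at least $-6M$, so $z+\mu(y-z)\in K$. By (2), moving to this point raises $\Psi$ by at most $2u(-\mu)\le4\mu$. It lowers $G_N=16g$ by at least $16\mu$. Since $12\mu>\eta$, this contradicts the accuracy of $z$. So a feasible flow on those tight cells exists, and it is optimal.

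Inequality (4) at $z^{\rm opt}$ gives $g(z^N)-g^*\le1/8$. By Lemma 2(c), $g(z)-g^*\le1/4$. The point $\hat z$ is feasible because the costs are integers, and its expectation is $z$. Thus $g(\hat z)-g^*$ is a nonnegative integer with expectation at most $1/4$. □

## 6. Computational complexity

**Theorem 9** *Let $m\le n$, and let all data of $(P)$ be positive integers not exceeding $M$. On a random access machine with $\Theta(\log nM)$-bit words, integral optimal solutions of $(P)$ and $(D)$ can be computed by a Las Vegas algorithm in expected time*

$$
O\bigl(mnL+n(LQ)^{O(1)}\bigr).
$$

*With the subroutine of [15], this is $O(mn\log nM+n(\log nM)^\kappa)$ for an absolute constant $\kappa$.*

The proof rests on two lemmas, both for a good sample.

**Lemma 10** *The algorithm reaches Step 5 with probability at least $4/5$.*

**Proof:** The guard $A_\ell$ is drawn after $r_\ell$ is determined, and the centers do not depend on it. During its window, $r+1\le r_\ell+T_\ell$. By Lemmas 4 and 7, any given round is executed and rejected with probability at most

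$$
\sum_{\ell\ge\ell_0}O(\ell^22^{-\ell/2})\le1/10,
$$

provided that $\ell_0$ is large. The expected number of rejections is therefore at most $N/5$. Giving up requires more than $N$ rejections, so Markov's inequality proves the claim. □

**Lemma 11** *At the end of any given window of level $\ell$, the expected size of $C_\ell$ is $O(\ell^4mn/k_\ell)$.*

**Proof:** A window that is never opened counts as empty. By Lemma 5(c), the expected number of cells not linked by $A_\ell$ or not linked by $B_\ell$ has the stated order.

To treat the other cells, condition on all random choices except those of the monitors. This fixes the iterates, the reference points and the set of cells that drift during the window. The monitors remain independent and uniformly distributed.

We first bound the probability that $B_\ell$ breaks. The window has $O(L^2T_\ell)$ iterates, including its reference point. Each has gap $O(\delta^2)$ for some $F_r$ with $r_\ell\le r\le r_\ell+T_\ell$. Put $\varepsilon=1/(24R_\ell)$. No cell of $B_\ell$ drifts if both of the following hold:

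- $B_\ell$ is $\varepsilon$-steady for each iterate and its center;
- $B_\ell$ is $\varepsilon$-steady for all the pairs $(z^{r_\ell},z^r)$.

Indeed, the three tolerances then add up to $1/(8R_\ell)$. We have $T_\ell\delta^2k_\ell^{3/2}\le2^{-h/2}$ and $L^2\le2^{h/4}$. By Lemmas 3 and 4, the probability of breaking is at most

$$
O\bigl(\ell^42^{-\ell/2}+L^2T_\ell\,\ell^4k_\ell^{3/2}\delta^2\bigr)=O(\ell^42^{-\ell/4})\le1/64
$$

for large $\ell_0$. This event is independent of $C_{\ell-1}$.

Next consider the marked nodes. Generate $B_\ell$ and a random supply point $i\notin B_\ell$ by drawing $k_\ell+1$ supply points and $k_\ell$ demand points, and then choosing $i$ among the former. If $i$ is marked and $B_\ell$ is not broken, then this rectangle contains a drifted cell, and all its drifted cells meet $i$. At most one choice of $i$ has this property. The same argument applies to demand points. On the event that $B_\ell$ is not broken, cells with a marked end thus contribute at most $2mn/k_\ell$ to the expectation.

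Let $f_\ell\,mn$ be the largest expected final size of $C_\ell$ over the windows of level $\ell$. We have shown that

$$
f_\ell\le O(\ell^4/k_\ell)+f_{\ell-1}/64,\qquad f_{\ell_0-1}=1 .
$$

Since $k_\ell=32k_{\ell-1}$ and $\ell_0$ is a constant, induction gives $f_\ell=O(\ell^4/k_\ell)$. □

**Proof of Theorem 9:** Assume first that the sample is good. There are $O(L\,16^\ell)$ windows of level $\ell$. By Lemmas 5(a) and 11, testing and releasing cells takes expected time

$$
\sum_{\ell=\ell_0}^hO\Bigl(L\,16^\ell\cdot\ell^3\cdot\frac{\ell^4mn}{32^{\ell-1}}\Bigr)=O\Bigl(mnL\sum_\ell\ell^72^{-\ell}\Bigr)=O(mnL).
$$

There are $O(L^316^h)$ moves. By Lemma 11 and $2^{h/4}\ge L^3Q$, the first term of (9) contributes in total

$$
O\bigl(L^316^h(Q+L+h^4)\,h^4mn/32^h\bigr)=O(mnL).
$$

The second term of (9), the sampling, the preprocessing and the inspections take time $n(LQ)^{O(1)}$ altogether. By Lemma 8, Step 5 takes expected time $O(mn)+n(LQ)^{O(1)}$.

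Stop a run when its time exceeds ten times the resulting bound. A run can fail in four ways:

- the sample is bad, with probability at most $1/10$;
- the time limit is exceeded, with probability at most $1/10$;
- the algorithm gives up, with probability at most $1/5$;
- $\hat z$ is not optimal, with probability at most $1/4$.

A run therefore succeeds with probability at least $7/20$. Step 5 checks feasibility and a zero duality gap in $O(mn)$ time, so every output is optimal. Repeating independent runs until one succeeds proves the theorem. □

The leading term does not depend on the subroutine. For example, take the algorithm of [4] and compute potentials by [2]. For $M\le n^{O(1)}$ this gives $Q=n^{o(1)}$. Theorem 9 then still yields expected time $O(mn\log n)$ whenever $m\ge n^\varepsilon$ for a fixed $\varepsilon>0$.

## 7. Conclusions

We have shown that the Hitchcock transportation problem with positive integer data bounded by $M$ can be solved exactly in expected time $O(mn\log nM+n(\log nM)^\kappa)$. In particular, when $m=n$ and $M$ is polynomial in $n$, the expected time is $O(n^2\log n)$. This covers the assignment problem with polynomially bounded costs.

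The remaining logarithm counts the doublings of the path parameter, each of which costs $O(mn)$ operations on average. We do not know whether it can be removed. The constants in our analysis, including $\kappa$, are large, and we make no claim about practical performance.
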